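\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Exact localization with random illumination]{A Short Proof of Exact Localization and Superresolution with Random Illumination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang showed that, under random illumination, the Lasso locates $\cO(m/\log N)$ point objects on a grid of $N$ points exactly from $m$ noisy data, even below the Rayleigh limit. We give a short, self-contained proof with explicit constants. The columns of the sensing matrix are revealed one at a time and a Chernoff bound is applied to the triangular part of their Gram matrix. This replaces the Cand\`es--Plan theorem and the Poissonization and decoupling behind it. The companion theorem on One-Step Thresholding is proved in a few lines.
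\end{abstract}

\maketitle

\section{Introduction}

Suppose that an array of aperture $A$ observes, at wavelength $\lambda$ and from the distance $z_0$, point objects on a grid of spacing $\ell$. Whether neighboring grid points can be told apart is classically decided by the ratio
\[
\rho=\frac{\lambda z_0}{A\ell}.
\]
The case $\rho=1$ is called diffraction-limited and the case $\rho>1$ under-resolved. Fannjiang \cite{F} showed that in both cases sparse objects can be located exactly if they are probed by waves with random phases.

The data have the form
\begin{equation}\label{model}
Y=\Phi X+E\in\IC^m,\qquad E\sim \mathrm{CN}(0,\sigma^2I),\quad \sigma>0,
\end{equation}
where $\Phi$ has unit columns $\Phi_1,\dots,\Phi_N$ and the object $X$ has a support $\cS$ of size $s\ge1$. We write
\[
L=\log N,\qquad X_{\min}=\min_{j\in\cS}|X_j|,\qquad \mu=\max_{j\ne j'}|\Phi_j^*\Phi_{j'}|.
\]
Unmarked norms are Euclidean or operator norms, and $\preceq$ is the semidefinite order.

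Two estimates of $\cS$ are analyzed in \cite{F}. One-Step Thresholding (OST) returns
\begin{equation}\label{ost}
\hat\cS=\{j:|\Phi_j^*Y|>\tau_*\},\qquad \tau_*=4\sqrt L\,\max\{\sigma,12\sqrt2\,\mu\}.
\end{equation}
The Lasso returns the support of the minimizer $\hat X$ of
\begin{equation}\label{lasso}
J(Z)=\tfrac12\|Y-\Phi Z\|^2+\kappa\|Z\|_1,\qquad \kappa=2\sigma\sqrt{2L}.
\end{equation}

The guarantee for the Lasso \cite[Theorem 2]{F} is the one that yields superresolution, and it is our main concern. Its proof bounds $\mu$ and $\|\Phi\|$ and then quotes Cand\`es and Plan \cite[Theorem 1.3]{CP}. The hard step in their theorem is that $s$ randomly chosen columns are well conditioned. They take this from Tropp \cite{Tr1}, who uses decoupling and the noncommutative Khintchine inequality. The simplest proof of this step known to us is due to Chr\'etien and Darses \cite{CD}. It passes to a Poissonized support, proves a tail-decoupling inequality by means of a Rademacher chaos, and applies the matrix Chernoff inequality three times. The later extensions \cite{RS,S} keep the decoupling and the three concentration steps, the second of these papers in martingale form.

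The guarantee for OST \cite[Theorem 1]{F} is derived from a theorem of Bajwa, Calderbank and Jafarpour \cite{BCJ}. Checking its hypotheses takes an estimate of the average coherence and a Berry--Esseen lower bound on $\mu$.

We use none of these results. Three observations take their place.
\begin{itemize}
\item[(i)] Write the Gram matrix of the columns in $\cS$ as $I+T+T^*$ with $T$ strictly upper triangular. The $t$-th column of $T$ is \emph{linear} in the $t$-th chosen column, given the earlier ones. So there is nothing to decouple, and sampling without replacement can be treated directly.
\item[(ii)] If the phases of a column are revealed together with its position, they average out. No bound on $\|\Phi\|$ is needed, only a second moment computation for the sensors.
\item[(iii)] The illumination randomizes the signs of the objects, which reduces the OST theorem to Hoeffding's inequality.
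\end{itemize}

To our knowledge (i) is new in this context. The other ingredients are borrowed. The verification of the Lasso optimality conditions follows \cite{CP} and goes back to \cite{Fu,W}. Lemma \ref{chernoff} is the Ahlswede--Winter argument \cite{AW} for adapted sequences, cf.\ \cite{Tr2}. Letting a matrix martingale bound justify its own hypothesis is familiar from spectral sparsification \cite{KS}. Thresholding with random signs was analyzed in \cite{SV}, and sign changes of columns were used to control the average coherence in \cite{BCM}.

The proofs of the two theorems quote only the following textbook inequalities.

\begin{proposition}[Hoeffding \cite{H}]\label{hoeff}
Let $Q$ be a sum of independent random variables of moduli at most $c_1,c_2,\dots$, and let $c^2=\sum_i c_i^2$. Then $\IP(|Q-\IE Q|>\tau)$ is at most $2e^{-\tau^2/(2c^2)}$ in the real case, and hence at most $4e^{-\tau^2/(4c^2)}$ in the complex case.
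\end{proposition}

\begin{proposition}[Golden--Thompson, see \cite{B}]\label{gt}
For Hermitian matrices $B$ and $C$ we have $\tr e^{B+C}\le\tr(e^Be^C)$.
\end{proposition}

Section \ref{setup} describes the imaging model. Section \ref{main} states the two theorems, compares them with \cite{F}, and proves them up to three lemmas. These are proved in Sections \ref{seccoh}--\ref{secgram}. Section \ref{seccx}, which the rest does not depend on, extends the Lasso theorem to complex unknowns, and Section \ref{secend} concludes.

\section{Point scatterers and random illumination}\label{setup}

We adopt the Born and paraxial model of \cite{F}. The grid consists of the $N=M^2\ge4$ points $(x_j,y_j)\in\{\ell,2\ell,\dots,M\ell\}^2$, so that $L>1$. There are $n$ sensors $(\xi_l,\eta_l)$, whose coordinates are independent and uniform on $\{qA/M:q=1,\dots,M\}$. There are $p$ probes, and the phases $\theta_{kj}$ of probe $k$ at grid point $j$ are independent and uniform on $[0,2\pi]$. With $m=np$ and $\omega=2\pi/\lambda$, the sensing matrix has the columns
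\begin{gather*}
\Phi_j=u_j\otimes v_j,\qquad u_j=p^{-1/2}\big(e^{\imath\theta_{kj}}\big)_{k=1}^p,\\
v_j=n^{-1/2}\big(e^{\imath\omega[(x_j-\xi_l)^2+(y_j-\eta_l)^2]/(2z_0)}\big)_{l=1}^n .
\end{gather*}
Put $V=[v_1,\dots,v_N]$ and
\[
a=\max_{j\ne j'}|\IE\, v_j^*v_{j'}|
=\max_{j\ne j'}\big|\IE\, e^{\imath\omega\xi_1(x_{j'}-x_j)/z_0}\;\IE\, e^{\imath\omega\eta_1(y_{j'}-y_j)/z_0}\big| .
\]

The support $\cS$ is uniformly distributed among the sets of size $s$. The object, the noise, the sensors and the phases are independent. Until Section \ref{seccx} the object is real, as in \cite{F}, and \eqref{lasso} is minimized over $\IR^N$, as in \cite{CP}.

The generic objects of \cite{CP,F} also have random signs, but this need not be assumed. Let $D$ be a diagonal matrix of independent uniform signs, independent of everything else. Then $(\Phi D,X,E)$ has the law of $(\Phi,X,E)$. For given $Y$, replacing $\Phi$ by $\Phi D$ preserves $\mu$ and multiplies $\Phi^*Y$ and $\hat X$ by $D^*$. Hence each conclusion below holds for $(\Phi D,X)$ exactly when it holds for $(\Phi,DX)$. Replacing $X$ by $DX$, we may assume that
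\begin{equation}\label{signs}
\text{given $\Phi$, $E$ and $(|X_j|)_j$, the signs of $X$ on $\cS$ are independent and uniform.}
\end{equation}

\section{Main results for point objects}\label{main}

We begin with OST.

\begin{theorem}\label{thmost}
Let $\|X\|=1$. With probability at least $1-2N^{-3}$ we have $\|\Phi^*Y-X\|_\infty\le\tau_*$. On this event $\hat\cS=\cS$ whenever $X_{\min}>2\tau_*$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1]{F}, where $X$ is normalized in the same way and further conditions are placed on $\rho$, $m$ and $s$. The failure bound given there, with a free parameter $t>0$, exceeds
\[
4t\sqrt{2/\pi}+8Ne^{-12t^2\sqrt{(N-1)/m}}.
\]
If the second term is less than one, then $t>N^{-1/4}/4$, and the first term exceeds $2N^{-3}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thmost}]
Condition on $\Phi$ and $(|X_j|)_j$, and write
\[
\Phi_j^*Y-X_j=\sum_{i\ne j}(\Phi_j^*\Phi_i)X_i+\Phi_j^*E .
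\]
By \eqref{signs}, the sum is centered and Proposition \ref{hoeff} applies to it with $c\le\mu$. So its modulus exceeds $24\mu\sqrt{2L}$ with probability at most $4N^{-288}$. The last term is $\mathrm{CN}(0,\sigma^2)$, so its modulus exceeds $2\sigma\sqrt L$ with probability $N^{-4}$. Both levels are at most $\tau_*/2$. A union bound over $j$ gives the first claim, and the second follows from \eqref{ost}.
\end{proof}

For the Lasso, fix any positive constants $a_0,c_0$ with
\begin{equation}\label{const}
3a_0^2+4c_0\le 1/200,
\end{equation}
for example $a_0=1/60$ and $c_0=1/1000$.

\begin{theorem}\label{thmlasso}
Let $\delta,K>0$ satisfy
\begin{equation}\label{hyp1}
N^2\le\frac\delta2e^{K^2/2},\qquad \frac{aK\sqrt2}{\sqrt p}+\frac{2K^2}{\sqrt{np}}\le\frac{a_0}{L}.
\end{equation}
Suppose that $s\le N/2$ and
\begin{equation}\label{hyp2}
s\le\frac{c_0np}{2L},\qquad X_{\min}>8\sigma\sqrt{2L}.
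\end{equation}
Then, with probability at least
\begin{equation}\label{prob}
1-2\delta-81\max\{\rho^2,\rho^{-2}\}\frac{n(n-1)}N-\frac6{N^2},
\end{equation}
the Lasso has a unique minimizer, and it has the support and the signs of $X$.
\end{theorem}

\begin{remark}\label{compare}
Under \eqref{hyp1} and \eqref{hyp2}, \cite[Theorem 2]{F} asserts the success probability
\begin{equation}\label{old}
1-2\delta-P_1-P_2-2N^{-1}\big((2\pi L)^{-1/2}+s/N\big)-\cO(N^{-2\log2}),
\end{equation}
where
\[
P_1=\frac\pi2\rho\, n(n-1)\sqrt{\frac{m-1}N},\qquad P_2=2n^2p(p-1)e^{-N/(m-1)^2}.
\]
Its constants are those of \cite{CP}, whose proof requires $30a_0+13\sqrt{2c_0}\le1/4$ (see \cite[\S3.2]{CD}), so they satisfy \eqref{const}.

Theorem \ref{thmlasso} implies this assertion for all $\rho\ge N^{-1/6}$, and so throughout the diffraction-limited and under-resolved cases. Indeed, we may suppose $\delta,P_1,P_2<1$. Then \eqref{hyp1} gives $\sqrt m\ge8L^2/a_0>100$, whence $P_1\ge81n(n-1)\rho/\sqrt N$. If $n\ge2$, this forces $\rho<\sqrt N$, so $\max\{\rho^2,\rho^{-2}\}\le\rho\sqrt N$ and the third term of \eqref{prob} is at most $P_1$. If $n=1$, that term vanishes. Next, $6N^{-2}=\cO(N^{-2\log2})$. Finally $m\le N$, by $P_1<1$ if $p=1$ and by $P_2<1$ if $p\ge2$, so $s\le N/2$ is automatic.

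For $\rho\ge1$, the bound \eqref{prob} asks only that $N\gg\rho^2n(n-1)$, while \eqref{old} asks that $N\gg\max\{\rho^2n^5p,\,n^2p^2\}$ when $n,p\ge2$. For one sensor, \eqref{prob} does not involve $\rho$, and since $a\le1$ the second condition in \eqref{hyp1} holds once $p$ is large. This is the superresolution effect.
\end{remark}

\begin{remark}
The statement in \cite{F} does not restrict $\rho$ explicitly, but \eqref{old} cannot hold for all small $\rho$. If $\rho=N^{-1/2}$, then $\omega x_j\xi_l/z_0$ and $\omega y_j\eta_l/z_0$ are multiples of $2\pi$. So $V$ has rank one, and the columns of $\Phi$ span at most $2p$ real dimensions. Take $\delta=1/N$, $K^2=8L$, $n=\lceil L^2\rceil$, $p=\lceil L^4\rceil$ and $s=2p+1$. For large $N$ the hypotheses hold and \eqref{old} tends to one. Yet the columns in $\cS$ are dependent, so any minimizer with support $\cS$ can be moved along a null vector to a minimizer with smaller support. The bound \eqref{prob} is valid for every $\rho>0$.
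\end{remark}

\begin{proof}[Proof of Theorem \ref{thmlasso}]
The first two lemmas concern the imaging system alone.

\begin{lemma}\label{lemcoh}
With probability at least $1-2\delta$ we have $\mu\le a_0/L$.
\end{lemma}

\begin{lemma}\label{lemsens}
With probability at least $1-81\max\{\rho^2,\rho^{-2}\}\,n(n-1)/N$ we have $\|V\|^2\le2N/n$.
\end{lemma}

List the points of $\cS$ in random order, followed by the other grid points in random order. The list $j_1,\dots,j_N$ is a uniform permutation independent of the sensors and the phases. Put
\[
\phi_t=\Phi_{j_t},\qquad \Psi=[\phi_1,\dots,\phi_s],\qquad G=\Psi^*\Psi,\qquad \beta=\frac{3a_0^2+4c_0}{L}\le\frac1{200L}.
\]
Let $h_t\in\IC^s$ be the $t$-th column of $G-I$ if $t\le s$, and let $h_t=\Psi^*\phi_t$ if $t>s$.

\begin{lemma}\label{lemgram}
Outside an event of probability at most $2N^{-2}$, the bounds $\mu\le a_0/L$ and $\|V\|^2\le2N/n$ imply
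\begin{equation}\label{gram}
\max_{t\le N}\|h_t\|^2\le\beta,\qquad \|G-I\|\le\tfrac13 .
\end{equation}
\end{lemma}

Condition on $\Phi$, the list and $(|X_j|)_j$, and suppose that \eqref{gram} holds. It remains to show that the Lasso fails with probability at most $4N^{-2}$. As the unknown is real, we regard $\IC^m$ as $\IR^{2m}$ for the rest of this proof. This replaces $G$ and $h_t$ by their real parts and preserves \eqref{gram}. In particular $\|G^{-1}\|\le3/2$.

Let $f=(X_{j_t})_{t\le s}$ and $\zeta=\sgn f$. Split the noise as $E=\Psi\nu+E^\perp$, where $\nu=G^{-1}\Psi^*E$ and $\Psi^*E^\perp=0$. We claim that each of the following $2N$ inequalities fails with probability at most $2N^{-3}$:
\begin{gather}
|\nu_t|\le\kappa\quad(t\le s),\qquad |\phi_t^*E^\perp|<\tfrac23\kappa\quad(t>s),\label{noise}\\
|h_t^*G^{-1}\zeta|\le\tfrac13\quad(t\le N).\label{cert}
\end{gather}
The variables in \eqref{noise} have the form $y^*E$, with $\|y\|^2=(G^{-1})_{tt}\le3/2$ and $\|y\|\le1$ respectively. The Gaussian tail bound $\IP(|y^*E|\ge\tau)\le2e^{-\tau^2/(\sigma\|y\|)^2}$ gives $2N^{-16/3}$ and $2N^{-32/9}$. For \eqref{cert} we use \eqref{signs} and Proposition \ref{hoeff} with $c^2=\|G^{-1}h_t\|^2\le9\beta/4$, which gives $2e^{-2/(81\beta)}\le2N^{-3}$.

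Assume now \eqref{noise} and \eqref{cert}. Let $\hat X$ vanish off $\cS$ and take on $\cS$ the values
\[
\hat f=f+\nu-\kappa G^{-1}\zeta .
\]
For $t\le s$ we have $(G^{-1}\zeta)_t=\zeta_t-h_t^*G^{-1}\zeta$, and therefore
\begin{equation}\label{close}
\|\hat f-f\|_\infty\le\tfrac73\kappa .
\end{equation}
Since $X_{\min}>4\kappa$, it follows that $\sgn\hat f=\zeta$. The residual $r=Y-\Phi\hat X=E^\perp+\kappa\Psi G^{-1}\zeta$ satisfies
\[
\Psi^*r=\kappa\sgn\hat f,\qquad |\phi_t^*r|<\tfrac23\kappa+\tfrac13\kappa=\kappa\quad(t>s).
\]
Expanding the square in \eqref{lasso} and using $\hat X^*\Phi^*r=\kappa\|\hat X\|_1$, we get for every $Z$
\[
J(Z)-J(\hat X)=\tfrac12\|\Phi(Z-\hat X)\|^2+\sum_{j=1}^N\Big(\kappa|Z_j|-\operatorname{Re}\big(\bar Z_j\,\Phi_j^*r\big)\Big).
\]
All terms on the right are nonnegative. If they all vanish, then $Z$ is supported in $\cS$ and $\Phi Z=\Phi\hat X$, so $Z=\hat X$ because $G$ is invertible. Thus $\hat X$ is the unique minimizer.
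\end{proof}

\section{Coherence bound: proof of Lemma \ref{lemcoh}}\label{seccoh}

\begin{proof}
This step is the same as in \cite{F}. For $j\ne j'$ we have $\Phi_j^*\Phi_{j'}=(u_j^*u_{j'})(v_j^*v_{j'})$. The two factors are averages of $p$ and of $n$ independent unimodular variables. The first has mean zero, and the mean of the second has modulus at most $a$. By Proposition \ref{hoeff}, each of the bounds
\[
|u_j^*u_{j'}|\le K\sqrt{2/p},\qquad |v_j^*v_{j'}|\le a+K\sqrt{2/n}
\]
fails with probability at most $4e^{-K^2/2}\le2\delta/N^2$. There are $N(N-1)$ such bounds in all, and by \eqref{hyp1} the product of the two right sides is at most $a_0/L$.
\end{proof}

\section{Sensor bound: proof of Lemma \ref{lemsens}}\label{secsens}

\begin{proof}
The matrix $\Gamma=(n/N)VV^*$ has unit diagonal. Summing over the two grid coordinates separately gives
\[
|\Gamma_{ll'}|^2=\chi\Big(\frac{\xi_l-\xi_{l'}}{\rho A}\Big)\,\chi\Big(\frac{\eta_l-\eta_{l'}}{\rho A}\Big),\qquad
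\chi(x)=\Big|\frac1M\sum_{k=1}^Me^{2\pi\imath kx}\Big|^2 .
\]
The function $\chi$ has period one, and $\chi(x)\le\min\{1,(2Mx)^{-2}\}$ for $|x|\le1/2$. This majorant is unimodal, with maximum $1$ and integral $2/M$ over $\IR$. So its sum over an arithmetic progression of step $1/(\rho M)$ is at most $1+2\rho$.

Let $l\ne l'$. Given $\xi_{l'}$, the variable $(\xi_l-\xi_{l'})/(\rho A)$ is uniform on $M$ consecutive terms of such a progression, and these meet at most $2+1/\rho$ periods. Hence
\[
\IE\,\chi\Big(\frac{\xi_l-\xi_{l'}}{\rho A}\Big)\le\frac{(1+2\rho)(2+1/\rho)}M\le\frac{9\max\{\rho,\rho^{-1}\}}M .
\]
The second factor is an independent copy of the first, so the Frobenius norm obeys
\[
\IE\|\Gamma-I\|_F^2\le81\max\{\rho^2,\rho^{-2}\}\,n(n-1)/N .
\]
Since $\|\Gamma\|>2$ implies $\|\Gamma-I\|_F>1$, Markov's inequality finishes the proof.
\end{proof}

\section{Gram matrix bound: proof of Lemma \ref{lemgram}}\label{secgram}

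Both parts of \eqref{gram} come from one Chernoff bound. Below, $\IE_{t-1}$ is the conditional expectation given the past before step $t$.

\begin{lemma}\label{chernoff}
Let $w_1,\dots,w_s\in\IC^d$ be an adapted sequence of bounded random vectors, and let $R,b>0$. Call $t$ \emph{good} if $\|w_t\|^2\le R$ and $\IE_{t-1}w_tw_t^*\preceq bI$. With probability at least $1-dN^{-3}$,
\[
\Big\|\sum_{t\ \mathrm{good}}w_tw_t^*\Big\|\le2sb+3RL .
\]
\end{lemma}

\begin{proof}
Let $W_t=w_tw_t^*/R$ if $t$ is good and $W_t=0$ otherwise, and let $\Sigma_t=W_1+\dots+W_t$. Then $0\preceq W_t\preceq I$, so $e^{W_t}\preceq I+2W_t$. The second condition for being good depends only on the past, so $\IE_{t-1}W_t\preceq(b/R)I$. By Proposition \ref{gt},
\[
\IE\tr e^{\Sigma_t}\le\IE\tr\big(e^{\Sigma_{t-1}}\,\IE_{t-1}e^{W_t}\big)\le e^{2b/R}\,\IE\tr e^{\Sigma_{t-1}} .
\]
Thus $\IE\, e^{\|\Sigma_s\|}\le de^{2sb/R}$, and Markov's inequality gives the claim.
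\end{proof}

\begin{proof}[Proof of Lemma \ref{lemgram}]
Fix sensors with $\|V\|^2\le2N/n$. To \emph{reveal} $\phi_t$ means to reveal $j_t$ and $u_{j_t}$. Suppose that at most $s$ columns other than $\phi_t$ have been revealed. Then $j_t$ is uniform on at least $N/2$ remaining indices, and $u_{j_t}$ is independent of $j_t$ and of the past, with second moment matrix $I/p$. Therefore
\begin{equation}\label{iso}
\IE[\phi_t\phi_t^*\mid\text{past}]\preceq\frac1pI\otimes\frac2NVV^*\preceq\frac4mI .
\end{equation}

First fix $t\le N$. Reveal $\phi_t$, and then the other columns of $\Psi$ in order. Apply Lemma \ref{chernoff} to the entries of $h_t$, with $d=1$, $R=a_0^2/L^2$ and $b=4/m$. If $\mu\le a_0/L$, every index is good by \eqref{iso}. Taking a union bound over $t$, we find that outside an event of probability $N^{-2}$ the bound $\mu\le a_0/L$ implies
\begin{equation}\label{rows}
\max_{t\le N}\|h_t\|^2\le\frac{8s}m+\frac{3a_0^2}L\le\beta .
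\end{equation}

Next start afresh and reveal $\phi_1,\dots,\phi_s$ in order. Write $G=I+T+T^*$ with $T$ strictly upper triangular, and let $G_t$ and $T_t$ be the leading $t\times t$ blocks. The columns
\[
w_t=(\phi_1^*\phi_t,\dots,\phi_{t-1}^*\phi_t,0,\dots,0)^{\top}
\]
of $T$ are adapted, and by \eqref{iso}
\begin{equation}\label{cols}
\|w_t\|\le\|h_t\|,\qquad \|\IE_{t-1}w_tw_t^*\|\le\frac4m\|G_{t-1}\| .
\end{equation}
Apply Lemma \ref{chernoff} with $d=s$, $R=\beta$ and $b=8/m$. Outside an event of probability $N^{-2}$,
\begin{equation}\label{tri}
\Big\|\sum_{t\ \mathrm{good}}w_tw_t^*\Big\|\le\frac{16s}m+3\beta L\le5\beta L<\frac1{36}.
\end{equation}

When \eqref{rows} and \eqref{tri} hold, every index is good, by induction. The index $1$ is good because $w_1=0$. If $1,\dots,t$ are good, then $\|T_t\|^2=\|\sum_{i\le t}w_iw_i^*\|\le1/36$, and so
\[
\|G_t-I\|\le2\|T_t\|\le\tfrac13 .
\]
For $t<s$, this together with \eqref{rows} and \eqref{cols} shows that $t+1$ is good. For $t=s$ it completes the proof of \eqref{gram}.
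\end{proof}

\section{Complex-valued objects}\label{seccx}

One may prefer to minimize \eqref{lasso} over $\IC^N$, as is done for radar targets with random phases in \cite{SF}. The same argument covers this variant, with one extra step because the phases of $\hat X$ now differ from those of $X$.

\begin{theorem}
Let $X$ be real or complex, let \eqref{lasso} be minimized over $\IC^N$, and let $3a_0^2+4c_0\le10^{-6}$. Under the hypotheses of Theorem \ref{thmlasso}, the minimizer is unique and has support $\cS$ with probability at least \eqref{prob} minus $2N^{-2}$.
\end{theorem}

We use Gaussian concentration \cite{Le}: a real $C$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/(2C^2)}$.

\begin{proof}
Scale so that $\kappa=1$, and write $\sgn z=z/|z|$. Condition as before on an outcome satisfying \eqref{gram}, but keep $G$ and $h_t$ complex. Giving $D$ uniform phases in Section \ref{setup}, we may assume that $f_t=|f_t|e^{\imath\alpha_t}$, where $|f_t|>4$ and the $\alpha_t$ are independent and uniform. The probability bound for \eqref{noise} is unchanged. The last part of the proof of Theorem \ref{thmlasso} applies to any unimodular $\zeta$ that satisfies \eqref{cert} and
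\begin{equation}\label{fix}
\zeta=\sgn(f+\nu-G^{-1}\zeta).
\end{equation}

To find one, let $\Pi$ be the nearest-point projection of $\IC$ onto the disc $|z|\le7/3$, and consider the system
\[
\zeta_t=\sgn\Big(4e^{\imath\alpha_t}+\frac4{|f_t|}\,\Pi\big((\nu-G^{-1}\zeta)_t\big)\Big),\qquad t\le s.
\]
The argument of $\sgn$ lies in $\{|z|\ge5/3\}$, where $\sgn$ is $\frac35$-Lipschitz. As $\|G^{-1}\|\le3/2$, the right side is a $\frac9{10}$-contraction in $\zeta$. So there is a unique solution. Subtracting the systems for two values of $(\alpha,\nu)$ shows that its increments obey
\[
\|\Delta\zeta\|\le24\|\Delta\alpha\|+6\|\Delta\nu\| .
\]

Write $\alpha_t=2\pi F(g_t)$ and $E=\sigma(g'+\imath g'')/\sqrt2$, where $F$ is the normal distribution function and $(g,g',g'')$ is standard Gaussian. Then $\alpha$ is $\sqrt{2\pi}$-Lipschitz in $g$, and $\nu$ is $\frac13$-Lipschitz in $(g',g'')$ because $\sigma^2=1/(8L)$. Hence $\zeta$ has Lipschitz constant at most $\sqrt{1152\pi+4}<61$. The substitution $(f,E)\mapsto(-f,-E)$ preserves the law and changes $\zeta$ to $-\zeta$, so $\IE\zeta=0$. Gaussian concentration for the real and imaginary parts of $h_t^*G^{-1}\zeta$ shows that \eqref{cert} fails with probability at most
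\[
4N\exp\Big(-\frac1{81\cdot61^2\beta}\Big)\le4N^{-2},
\]
in place of the earlier $2N^{-2}$. When \eqref{noise} and \eqref{cert} hold, so does \eqref{close}. Then $\Pi$ acts as the identity and $\zeta$ solves \eqref{fix}.
\end{proof}

\section{Conclusion}\label{secend}

Exact localization by the Lasso under random illumination rests on two properties of the columns: their coherence is $\cO(1/\log N)$, and each new column has conditional second moment $\cO(1/m)$. Splitting the Gram matrix into its triangular halves turns these properties directly into the bounds \eqref{gram}, which are all that the optimality conditions need. For OST the sign symmetry of the illumination is enough.

Lemma \ref{lemgram} uses the imaging model only through \eqref{iso}. For any fixed matrix with unit columns, \eqref{iso} holds with $2\|\Phi\|^2/N$ in place of $4/m$. The same argument therefore also shows, without decoupling, that random subdictionaries of an incoherent dictionary are well conditioned.

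\begin{thebibliography}{99}

\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inform. Theory} \textbf{48} (2002), 569--579.

\bibitem{BCJ} W. U. Bajwa, R. Calderbank and S. Jafarpour, Model selection: two fundamental measures of coherence and their algorithmic significance, \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2010.

\bibitem{BCM} W. U. Bajwa, R. Calderbank and D. G. Mixon, Two are better than one: fundamental parameters of frame coherence, \emph{Appl. Comput. Harmon. Anal.} \textbf{33} (2012), 58--78.

\bibitem{B} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997, Section IX.3.

\bibitem{CP} E. J. Cand\`es and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, \emph{Ann. Statist.} \textbf{37} (2009), 2145--2177.

\bibitem{CD} S. Chr\'etien and S. Darses, Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality, \emph{Statist. Probab. Lett.} \textbf{82} (2012), 1479--1487.

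\bibitem{F} A. C. Fannjiang, Exact localization and superresolution with noisy data and random illumination, arXiv:1008.3146 (2010).

\bibitem{Fu} J.-J. Fuchs, Recovery of exact sparse representations in the presence of bounded noise, \emph{IEEE Trans. Inform. Theory} \textbf{51} (2005), 3601--3608.

\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} \textbf{58} (1963), 13--30.

\bibitem{KS} R. Kyng and S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, \emph{Proc. 57th IEEE FOCS}, 2016.

\bibitem{Le} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.

\bibitem{RS} S. Ruetz and K. Schnass, Submatrices with non-uniformly selected random supports and insights into sparse approximation, \emph{SIAM J. Matrix Anal. Appl.} \textbf{42} (2021), 1268--1289.

\bibitem{S} K. Schnass, Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary, arXiv:2606.24323 (2026).

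\bibitem{SV} K. Schnass and P. Vandergheynst, Average performance analysis for thresholding, \emph{IEEE Signal Process. Lett.} \textbf{14} (2007), 828--831.

\bibitem{SF} T. Strohmer and B. Friedlander, Analysis of sparse MIMO radar, arXiv:1203.2690 (2012).

\bibitem{Tr1} J. A. Tropp, Norms of random submatrices and sparse approximation, \emph{C. R. Math. Acad. Sci. Paris} \textbf{346} (2008), 1271--1274.

\bibitem{Tr2} J. A. Tropp, Freedman's inequality for matrix martingales, \emph{Electron. Commun. Probab.} \textbf{16} (2011), 262--270.

\bibitem{W} M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), \emph{IEEE Trans. Inform. Theory} \textbf{55} (2009), 2183--2202.

\end{thebibliography}

\end{document}
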